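# Exact Approximation Orders for Priors Generated by One-Layer Non-Injective Changes of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnable prior can be obtained by passing a simple random vector through a parametric map. Zhang, Sadeghi and Giannakis proposed the one-layer Sylvester non-injective change of variables (NCoV) for this purpose, and stated a universal approximation theorem with no bound on its width $m$. This paper determines the worst-case error of the model, up to constant factors, in every dimension $d\ge2$. With the logistic activation and a Gaussian or uniform source, the total variation error for densities of smoothness $s$ on the cube has order $(m\log m)^{-s/d}$. This holds for every $s>0$, and the densities may vanish on arbitrary sets. For arbitrary distributions on the cube, the error in each Wasserstein distance $W_p$, $p<\infty$, has order $(m\log m)^{-1/d}$. One hidden layer therefore beats optimal $m$-point quantization in the worst case. The matching lower bounds place no restriction on the weights.

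## 1 Introduction

Learning from few samples depends on a good prior, and priors of a fixed shape may fit a collection of tasks poorly. Change-of-variable models represent the prior as the law of $f(Z)$, where $Z$ is a known random vector and $f$ is learned. The size of $f$ governs the cost of using the prior, so it matters how accuracy improves with size.

Invertible models such as Sylvester flows [1] have tractable probability density functions (pdfs), but limited expressiveness in dimension greater than one [2]. Zhang, Sadeghi and Giannakis [3] dropped invertibility and used the resulting NCoVs in meta-learning. Their main result, Theorem 3.5, is a qualitative approximation statement for one-layer Sylvester NCoVs and targets with a Lipschitz cumulative distribution function (cdf).

Rates are known for other generators. Deep ReLU networks with $n$ parameters attain Wasserstein error $O(n^{-1/d})$ by imitating a discrete distribution [4]. For smooth pdfs, deep networks give rates in stronger distances when the target is generated by a smooth map and is bounded away from zero [5]. A shallow generator of width $m$ followed by Gaussian noise attains Hellinger error $m^{-s/d}$ times a positive power of $\log m$, under integrability conditions on the ratios $D^kq/q$ for the target pdf $q$ [6]. To our knowledge, the exact order for one hidden layer with a $d$-dimensional source was unknown in both the Wasserstein and total variation distances.

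This paper makes three contributions.

- i) For arbitrary targets on the cube, the Wasserstein error is $O((m\log m)^{-1/d})$ for every sigmoidal activation. This improves on the rate per parameter in [4] while using one hidden layer.
- ii) For pdfs of any smoothness $s>0$, measured only in $L^1$, the total variation error of logistic NCoVs is $O((m\log m)^{-s/d})$. No positivity, regular transport map or added noise is needed.
- iii) Both orders are optimal for logistic NCoVs with unrestricted weights.

## 2 Problem setup

Fix $d\ge2$. Let $\mathcal S_m$ be the set of Sylvester NCoVs of width $m$,
$$f(z)=z+A\sigma(Bz+c),\qquad A\in\mathbb R^{d\times m},\ B\in\mathbb R^{m\times d},\ c\in\mathbb R^m,\tag{1}$$
where $\sigma$ acts entrywise. A *network* is a map of this form without the term $z$. An activation is *sigmoidal* if it is bounded and measurable, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The *logistic* activation is $\sigma(t)=1/(1+e^{-t})$.

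The source $Z$ is *regular* if its entries are independent, have bounded pdfs, and have finite moments of all orders. The standard Gaussian and the uniform distribution on $[0,1]^d$ are regular. The law of $f(Z)$ is denoted by $\mu_f$.

Errors are measured by the Wasserstein distance $W_p$ and by
$$\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|=\tfrac12\|\mu-\nu\|_1.$$
A pdf is identified with its measure. Lebesgue measure on $[0,1]^d$ is $\lambda$, and $T_\#\lambda$ is its image under $T$. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $d$, the source, and the parameters $p,s,M$ below. They never depend on $m$ or on the individual target.

## 3 Approximation orders of Sylvester NCoVs

We first treat arbitrary targets, then pdfs, and finally cdfs. The proofs are in the appendices.

### 3.1 Arbitrary targets in Wasserstein distance

**Theorem 3.1** (Exact Wasserstein order). *Let $Z$ be regular, let $1\le p<\infty$, and let $\sigma$ be logistic or ReLU. For $m\ge2$,*
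$$\sup_\nu\ \inf_{f\in\mathcal S_m}W_p(\mu_f,\nu)\asymp(m\log m)^{-1/d},\tag{2}$$
*where $\nu$ ranges over all probability measures on $[0,1]^d$. The upper bound also holds for every sigmoidal $\sigma$.*

*Remark 3.2* (Origin of the logarithmic gain). Every measure with $m$ atoms is at distance at least $cm^{-1/d}$ from $\lambda$. To do better, we divide the cube into about $m$ cells and sort them by the shape of the target inside each cell. The entry $Z_1$ selects a cell, at the cost of one neuron per cell. The entry $Z_2$ produces the shape, using neurons shared by all cells of that shape. There is room for a small power of $m$ shapes, so the order of the cells carries about $\log m$ bits per cell.

### 3.2 Pdfs in total variation

**Definition 3.3.** For $s,M>0$, the class $\mathcal B^s(M)$ consists of the pdfs $q$ on $[0,1]^d$ with the following property. For each integer $l\ge0$ there is a function $q_l$, polynomial of degree at most $\lfloor s\rfloor$ on each dyadic cube of side $2^{-l}$, such that
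$$\|q-q_l\|_1\le M2^{-ls}.$$

For suitable $M$, this class contains the pdfs in any given ball of the Hölder space $C^s$ or the Besov space $B^s_{1,\infty}$. For $s=1$ it includes pdfs of bounded variation, such as the checkerboard example of [3].

**Theorem 3.4** (Exact total variation order). *Let $\sigma$ be logistic, and let $Z$ be standard Gaussian or uniform on $[0,1]^d$. For all $s,M>0$ and $m\ge2$,*
$$\sup_{q\in\mathcal B^s(M)}\ \inf_{f\in\mathcal S_m}\mathrm{TV}(\mu_f,q)\asymp(m\log m)^{-s/d}.\tag{3}$$

Thus the width necessary and sufficient for a small error $\epsilon$ has order $\epsilon^{-d/s}/\log(1/\epsilon)$.

*Remark 3.5* (Vanishing pdfs). The argument in [3] approximates a triangular transport map. That map can jump across a hypersurface even for a $C^\infty$ pdf, for instance when the support has a gap. Smoothness of $q$ therefore does not give smoothness of this transport. Our proof writes $q$ approximately as a mixture and generates each component from its own slab of the source. The components overlap, which is possible because $f$ need not be injective.

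*Remark 3.6* (Scope). The constructions use very large weights, and we do not track the dependence of the constants on $d$. The results concern expressiveness and give no guarantee about training.

### 3.3 Approximation of cdfs

For the cdf distance considered in [3], the power of $m$ is independent of $d$. The upper bound below follows readily from a discrepancy theorem of [7]. Here we do not determine the power of the logarithm.

**Proposition 3.7** (Continuous cdfs). *Let $\sigma$ be logistic and $Z$ regular. Writing $F_\nu$ for the cdf of $\nu$, we have for $m\ge2$*
$$\frac{c}{m\log m}\le\sup_\nu\ \inf_{f\in\mathcal S_m}\|F_{\mu_f}-F_\nu\|_\infty\le\frac{C(\log m)^{d-1/2}}{m},$$
*where $\nu$ ranges over all laws on $\mathbb R^d$ with continuous cdf. The upper bound holds for every source with a pdf. The lower bound holds already for Lipschitz cdfs.*

## 4 Conclusions and outlook

We have determined the approximation order of one-layer Sylvester NCoVs for arbitrary targets in Wasserstein distance, and for pdfs of any smoothness in total variation. Open directions include i) the logarithmic factor in Proposition 3.7; ii) the smallest weights for which (3) remains attainable; and iii) total variation orders for other activations.

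## References

[1] R. van den Berg, L. Hasenclever, J. Tomczak, M. Welling. Sylvester normalizing flows for variational inference. *UAI*, 2018.

[2] Z. Kong, K. Chaudhuri. The expressive power of a class of normalizing flow models. *AISTATS*, 2020.

[3] Y. Zhang, A. Sadeghi, G. B. Giannakis. Meta-learning universal priors using non-injective change of variables. *NeurIPS*, 2024.

[4] Y. Yang, Z. Li, Y. Wang. On the capacity of deep generative networks for approximating distributions. *Neural Networks*, 2022.

[5] N. Puchkin, S. Samsonov, D. Belomestny, E. Moulines, A. Naumov. Rates of convergence for density estimation with generative adversarial networks. arXiv:2102.00199.

[6] H. K. Kwon, M. Chae. Minimax optimal density estimation using a shallow generative model with a one-dimensional latent variable. *AISTATS*, 2024.

[7] C. Aistleitner, D. Bilyk, A. Nikolov. Tusnády's problem, the transference principle, and non-uniform QMC sampling. *MCQMC 2016*; arXiv:1703.06127.

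[8] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[9] J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.

[10] E. Bombieri, W. Gubler. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.

[11] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.

[12] L. Huang, L. Pang, T. Wang, J. Lin. Rate-optimal all-time Wasserstein generation by fixed ReLU recurrences. arXiv:2612.36284.

[13] V. Maiorov, R. Meir. On the near optimality of the stochastic approximation of smooth functions by neural networks. *Adv. Comput. Math.*, 2000.

[14] P. Bartlett, R. Williamson. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation*, 1996.

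[15] B. Chor, O. Goldreich. On the power of two-point based sampling. *J. Complexity*, 1989.

[16] O. B. Lupanov. A method of circuit synthesis. *Izv. VUZ Radiofizika*, 1958.

[17] Z. Shen, H. Yang, S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.*, 2022.

[18] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

[19] M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 1967.

[20] R. Cluckers, O. Friedland, Y. Yomdin. Doubling coverings via resolution of singularities and preparation. arXiv:1903.04281.

[21] G. Binyamini, D. Novikov. Complex cellular structures. *Ann. of Math.*, 2019.

[22] H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 1996.

[23] F. Stenger. *Numerical Methods Based on Sinc and Analytic Functions*. Springer, 1993.

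[24] D. Perekrestenko, L. Eberhard, H. Bölcskei. High-dimensional distribution generation through deep neural networks. arXiv:2107.12466.

## A Proof of Theorem 3.1

We first count the distinguishable laws that $\mathcal S_m$ can generate. We use Warren's bound in the following form [8, Corollary 2.1]: $S\ge1$ real polynomials of degree at most $D$ in $k$ variables realize at most $(8eDS)^k$ sign vectors in $\{-1,0,1\}^S$.

**Lemma A.1.** *Let $Z$ be regular and $\sigma$ logistic or ReLU. Let $E_1,\dots,E_J\subset\mathbb R^d$ be products of intervals, and let $0<\delta\le1$. Suppose that distinct members $f,g$ of a finite set $\mathcal F\subset\mathcal S_m$ satisfy*
$$\max_j|\mu_f(E_j)-\mu_g(E_j)|\ge\delta.$$
*Then $\log|\mathcal F|\le Cm\log(2mJ/\delta)$.*

*Proof.* Choose $1\le R\le C/\delta$ with $\Pr(Z\notin[-R,R)^d)\le\delta/8$. Draw independent uniform vectors $\xi,\eta\in[0,1)^d$. For $1\le n\le N$, put
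$$k_n=\lfloor\xi+n\eta\rfloor,\qquad z_n=z_0+2Rn\eta-2Rk_n,\qquad z_0=2R\xi-R\mathbf 1.$$
For $n\ne n'$, the pair $(\xi+n\eta,(n'-n)\eta)$ is uniform modulo $1$. The points $z_1,\dots,z_N$ are therefore pairwise independent and uniform on $[-R,R)^d$.

Let $p_Z$ be the pdf of $Z$. The estimator
$$\frac{(2R)^d}{N}\sum_{n=1}^Np_Z(z_n)\mathbf 1\{f(z_n)\in E_j\}$$
of $\mu_f(E_j)$ has bias at most $\delta/8$ and variance at most $(2R)^d\|p_Z\|_\infty/N$. Take $N=\lceil128J(2R)^d\|p_Z\|_\infty/\delta^2\rceil$. By Chebyshev's inequality, for each $f$ all $J$ errors are at most $\delta/4$ with probability at least $1/2$.

Fix $\xi,\eta$ for which this holds for at least half of $\mathcal F$. These maps have distinct arrays $(\mathbf 1\{f(z_n)\in E_j\})_{n,j}$. Each array is determined by the signs of at most $2dJN$ fixed expressions $f_l(z_n)-t$.

Suppose $\sigma$ is logistic, and let $b_i$ be the $i$th row of $B$. Set
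$$X_i=e^{-b_i\cdot z_0-c_i},\qquad Y_i=e^{-2Rb_i\cdot\eta},\qquad U_{il}=e^{2Rb_{il}}.$$
Then
$$\sigma(b_i\cdot z_n+c_i)=\Big(1+X_iY_i^n\prod_lU_{il}^{k_{nl}}\Big)^{-1},\qquad0\le k_{nl}\le N.$$
After the positive denominators are cleared, each $f_l(z_n)-t$ is a polynomial of degree $O(mN)$ in the $(2d+2)m$ variables $A,X,Y,U$. Warren's bound gives at most $(2mJN)^{Cm}$ arrays.

For ReLU, first fix the signs of the $mN$ expressions $b_i\cdot z_n+c_i$. Each $f_l(z_n)$ is then quadratic in $A,B,c$. Applying Warren's bound at both stages gives the same count. Since $N\le(2J/\delta)^C$, the lemma follows. $\square$

The next lemma gives the lower bounds in both theorems.

**Lemma A.2.** *Let $Z,\sigma$ be as in Lemma A.1. For each $m\ge2$ there are a law $\nu$ on $[0,1]^d$ and a pdf $q\in\mathcal B^s(M)$ such that every $f\in\mathcal S_m$ satisfies*
$$W_1(\mu_f,\nu)\ge c(m\log m)^{-1/d},\qquad\mathrm{TV}(\mu_f,q)\ge c(m\log m)^{-s/d}.$$

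*Proof.* Let $n$ be the least power of $2$ with $N=n^d\ge\kappa m\log m$, where $\kappa$ is a large constant. Fix $\varphi\in C_c^\infty((0,1)^d)$ with $|\varphi|\le1/2$, $\int\varphi=0$ and $\gamma=\int\varphi^2>0$. For a dyadic cube $Q$ of side $1/n$ and lower corner $x_Q$, let $\varphi_Q(x)=\varphi(n(x-x_Q))$. Define pdfs on the cube by
$$q_\omega=1+a\sum_Q\omega_Q\varphi_Q,\qquad\omega\in\{-1,1\}^N.$$

Take $a=1$ for the first claim and $a=c_0n^{-s}$ for the second. In the second case $q_\omega\in\mathcal B^s(M)$ when $c_0$ is small. Indeed, for $2^l\le n$ use $q_l=1$. For $2^l>n$, Taylor polynomials have error at most $Ca(n2^{-l})^{\lfloor s\rfloor+1}\le Cc_02^{-ls}$.

By the Varshamov–Gilbert bound, there are at least $e^{N/8}$ sign vectors at mutual Hamming distance at least $N/4$. For two of them, put $\psi=\sum_Q(\omega_Q-\omega'_Q)\varphi_Q$. This function vanishes outside the cube, is bounded by $1$, is $Cn$-Lipschitz, and satisfies $\int\psi(q_\omega-q_{\omega'})\ge a\gamma$.

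Suppose each $q_\omega$ is approximated by some $\mu_{f_\omega}$, within $c_1a/n$ in $W_1$ in the first case, or within $c_1a$ in TV in the second. For small $c_1$,
$$\int\psi\,d(\mu_{f_\omega}-\mu_{f_{\omega'}})\ge a\gamma/2.$$
On one fixed grid of $J=O((n/a)^d)$ cubes, every such $\psi$ is within $a\gamma/8$ of a step function bounded by $1$. Hence the two generated laws differ by at least $a\gamma/(4J)$ on some grid cube. Lemma A.1 gives $N/8\le Cm\log(mN)$. For large $\kappa$ this fails for every $m\ge2$. $\square$

For the upper bound we need a dictionary of local shapes. The following entropy estimate is known (see, for example, [12]); we include a proof.

**Lemma A.3.** *For $k=2^l$, there are at most $e^{C_1k^d}$ laws on $[0,1]^d$, each with at most $k^d$ atoms, such that every law on the cube is within $C/k$ of one of them in $W_p$.*

*Proof.* Let $\mathcal D_i$ be the partition into dyadic cubes of side $2^{-i}$. By [9, Proposition 1],
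$$W_p^p(\mu,\nu)\le C\Big(2^{-lp}+\sum_{i=1}^l2^{-ip}\sum_{Q\in\mathcal D_i}|\mu(Q)-\nu(Q)|\Big).$$
Put $\delta_i=2^{-(p+1)(l-i)}$. By the volume bound for coverings, the mass vectors at level $i$ split into at most $(5/\delta_i)^{2^{id}}$ sets of $\ell^1$ diameter at most $\delta_i$. Using all levels gives at most $e^{C_12^{ld}}$ classes of laws. Each has $W_p$ diameter $O(2^{-l})$. Choose one law per class, and move its mass in each cube of $\mathcal D_l$ to a corner. $\square$

**Theorem A.4** (Theorem 3.1, restated). *For regular $Z$ and $1\le p<\infty$, relation (2) holds for the logistic and ReLU activations. Its upper bound holds for every sigmoidal activation.*

*Proof.* The lower bound follows from Lemma A.2, because $W_p\ge W_1$.

For the upper bound it suffices to use width $O(m)$ for large $m$. We may also use threshold neurons $\mathbf 1\{b\cdot z+c>0\}$. By bounded convergence, each is a limit of single sigmoidal neurons in $L^p$ of the source. The ReLU case follows because a sigmoidal ramp is a difference of two ReLUs.

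We use one elementary estimate. Let $h:\mathbb R\to\mathbb R$ be $1$-Lipschitz and $|\omega|=1$. Approximate $h$ by a step function of mesh $N^{-3/4}$ on $[-N^{1/4},N^{1/4}]$, extended by constants. At $\omega\cdot z$ the error is at most $N^{-3/4}(1+|z|^4)$. Thus
$$O(N)\text{ threshold neurons approximate }h(\omega\cdot Z)\text{ within }CN^{-3/4}\text{ in }L^p.\tag{4}$$

*Sorting the cells.* Put $n=\lfloor m^{1/d}\rfloor$ and $T=m^{1/40}$. Take $C_1\ge1$, and let $k$ be the largest power of $2$ with $e^{C_1k^d}\le T$. Then $k\asymp(\log m)^{1/d}$. Let $(\pi_t)$ be the dictionary of Lemma A.3.

Partition the cube into $n^d$ cells of side $1/n$, with corners $x_j$ and target masses $w_j$. Discard cells of mass zero. The conditional law in cell $j$, rescaled to the unit cube, is within $C/k$ of some $\pi_{t(j)}$. Number the cells so that $t(j)$ is nondecreasing.

Partition $\mathbb R$ into consecutive intervals $I_j$ with $\Pr(Z_1\in I_j)=w_j$. Choose step functions $g_t$, each with at most $k^d$ pieces, such that $g_t(Z_2)\sim\pi_t$. For $z_1\in I_j$, define
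$$X(z)=x_j,\qquad G(z)=g_{t(j)}(z_2).$$
Since $Z_1,Z_2$ are independent, coupling cell by cell shows that the law of $X(Z)+G(Z)/n$ is within $C/(nk)$ of $\nu$. The map $X$ uses at most $m$ neurons.

*Approximating $G$.* By the sorting, $G$ is a bounded function of $(z_1,z_2)$ that is constant on the rectangles formed by at most $T+Tk^d\le2T^2$ lines. Extend its restriction to $[-T,T]^2$ periodically. Let $\widetilde G$ be the tensor Fejér mean of order $\lceil T^5\rceil$. It is bounded by the same constant as $G$.

Consider a point of the square at distance at least $T^{-3}$ from the lines and the boundary. Each one-dimensional Fejér kernel has mass $O(1/T)$ outside distance $T^{-3}$ from its center, so $|\widetilde G-G|\le C/T$ at this point. All other points of the plane have total probability $O(1/T)$, by regularity of $Z$. Hence $\|\widetilde G(Z)-G(Z)\|_p\le CT^{-1/p}$.

Each entry of $\widetilde G$ is a sum of $O(T^{10})$ trigonometric ridge functions with Lipschitz constants $O(T^4)$. Apply (4) to each with $N=\sqrt m$. This uses $O(m^{3/4})$ neurons and adds error $O(T^{14}m^{-3/8})=O(1/T)$. Both errors in $G$ are $O(1/k)$.

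Finally, (4) cancels the term $z$ in (1) with $O(m)$ neurons and error $O(m^{-3/4})$. Since $d\ge2$, the total error is $O(1/(nk))=O((m\log m)^{-1/d})$. $\square$

## B Proof of Theorem 3.4

Throughout this appendix $\sigma$ is logistic and $Z$ is Gaussian or uniform. For a parameter $L\ge2$, the notation $L^{O(1)}$ means a quantity at most $L^C$. In the lemmas, such exponents depend only on $d$ and on the fixed degree bound $D$.

### B.1 Polynomial pdfs as mixtures of analytic images

Write $\mathbb D_r=\{u\in\mathbb C^d:\max_i|u_i|<r\}$.

**Definition B.1.** An *$L$-chart* is a holomorphic map $T:\mathbb D_2\to\mathbb C^d$ that is real on real points, is injective on $(0,1)^d$, and satisfies $|T|\le e^L$ and $e^{-L}\le|\det DT|\le e^L$.

A *subdivision of order* $n\ge4$ replaces $T$ by the maps $u\mapsto T((k+u)/n)$, for $k\in\{0,\dots,n-1\}^d$. These are $(L+d\log n)$-charts and use only the values of $T$ on $\mathbb D_{5/4}$. Their images of the open cube partition the original image, up to a null set.

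If $g$ is holomorphic and $e^{-L}\le|g|\le e^L$ on $\mathbb D_2$, the gradient estimate for the harmonic function $\log|g|$ gives $|\nabla\log g|\le CL$ on $\mathbb D_{3/2}$. For $0<\theta<1$, a subdivision of order $O(L/\theta)$ therefore makes each rescaled function satisfy
$$|g(u)-g(0)|\le\theta|g(0)|\qquad(u\in\mathbb D_2).\tag{5}$$

**Lemma B.2.** *Let $R$ be a nonzero integer polynomial in $d$ variables, of degree at most $D$ and with coefficients bounded by $e^L$. For some $L'=L^{O(1)}$, there is a family of at most $L'$ many $L'$-charts $T$ such that:*

- *$|R\circ T|\ge e^{-L'}$ on $\mathbb D_2$;*
- *the sets $T((0,1)^d)$ are disjoint subsets of $(0,1)^d$, of total measure at least $1-e^{-L}$.*

*Proof.* Call a holomorphic function a *unit* if it and its reciprocal are bounded by $\exp(L^{O(1)})$. We induct on $d\ge0$. For $d=0$ the cube is a point and $|R|\ge1$.

*Reduction.* By Gelfond's inequality [10, Lemma 1.6.11], integer factors of a polynomial of bounded degree have coefficients at most a constant times its largest coefficient. Replace $R$ by the product of the distinct nonconstant irreducible factors of $x_d(1-x_d)R$. Its coefficients are $e^{O(L)}$. If this product is a unit on a chart, so is each factor, because the other factors are bounded above. The original polynomial is then a unit too.

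The new $R$ is squarefree in $x_d$, of degree $k\ge2$. Its leading coefficient $a$ and discriminant $\Delta$ are nonzero integer polynomials in $d-1$ variables, of bounded degree and with coefficients $e^{O(L)}$. Apply the induction hypothesis to $a\Delta$, leaving measure at most $e^{-L}/2$ uncovered. Fix one resulting chart $S$. Both $a\circ S$ and $\Delta\circ S$ are units.

*The roots.* The polydisc is simply connected and the roots are simple, so
$$R(S(u),x)=a(S(u))\prod_{j=1}^k(x-\zeta_j(u))$$
with holomorphic $\zeta_j$. Cauchy's root bound gives $|\zeta_j|\le\exp(L^{O(1)})$. The formula $\Delta=a^{2k-2}\prod_{i<j}(\zeta_i-\zeta_j)^2$ then shows that all root differences are units. Subdivide so that they satisfy (5) with $\theta=10^{-3}$.

Two roots are the constants $0$ and $1$. For each $i$, the function $\overline{\zeta_i(\bar u)}$ is also a root, denoted by $\zeta_{i^*}$. Put $\delta_j(u)=\zeta_j(u)-\zeta_j(0)$.

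*A partition at $u=0$.* Let $\varrho(x)=\min_j|x-\zeta_j(0)|$. Call an interval $J$ *good* if $\min_J\varrho\ge10|J|$. Starting from $[0,1]$, bisect intervals until they are good or have length $\eta$. Here $\eta$ is the largest power of $2$ not exceeding $e^{-L}/(50k)$.

In each generation at most $22k$ intervals are not good. Thus the final partition has $O(L)$ intervals, and those that are not good have total length at most $22k\eta$. Every final interval $J$ has a parent that is not good, so $\varrho\le22|J|$ on $J$.

*Moving the partition.* For each endpoint $\alpha$, choose a nearest root $\zeta_i(0)$ and set
$$\alpha(u)=\alpha+\tfrac12\big(\delta_i(u)+\delta_{i^*}(u)\big).$$
This is real for real $u$, and the endpoints $0,1$ stay fixed. Both $\zeta_i(0)$ and $\zeta_{i^*}(0)$ lie within $2|\alpha-\zeta_j(0)|$ of $\zeta_j(0)$. By (5), for every $j$,
$$|\alpha(u)-\alpha-\delta_j(u)|\le2\theta|\alpha-\zeta_j(0)|.\tag{6}$$
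For a final interval $J=[\alpha,\beta]$, apply (6) to both endpoints with a root nearest to $\alpha$. This gives
$$\big|\beta(u)-\alpha(u)-|J|\big|\le2\theta(22+23)|J|<|J|/10.\tag{7}$$
For real $u$, the moved intervals therefore still partition $[0,1]$. Those that are not good have total length at most $e^{-L}/2$.

For each good $J$, define
$$T(u,t)=\big(S(u),\ \alpha(u)+t(\beta(u)-\alpha(u))\big).$$
This map is injective on the open cube, and its Jacobian determinant is a unit by (7). For $|t|<2$, (6) and (7) show that its last entry is at distance at least $10(1-2\theta)|J|-2.2|J|\ge\eta$ from every $\zeta_j(u)$. Hence $R\circ T$ is a unit. These charts have disjoint images, and Fubini's theorem gives the measure bound. $\square$

**Lemma B.3.** *Let $P$ be a real polynomial of degree at most $D$ with coefficients bounded by $e^L$, and let $P_+=\max(P,0)$. There are $L^{O(1)}$ many $L^{O(1)}$-charts $T_i$ and weights $w_i\ge0$ such that*
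$$\Big\|P_+\lambda-\sum_iw_i(T_i)_\#\lambda\Big\|_1\le e^{-L}.$$

*Proof.* Round the coefficients to multiples of $1/N$, where $N=\lceil Ce^L\rceil$. This costs at most $e^{-L}/2$, and we may assume the rounded $P$ is nonzero. Apply Lemma B.2 to $NP$ with parameter $CL$. For large $C$, the uncovered part of $P_+\lambda$ has mass at most $e^{-L}/2$.

On each chart image $P$ has constant sign. Keep the charts $T$ where it is positive. On such an image, $P\lambda=T_\#(g\lambda)$, where $g=\pm(P\circ T)\det DT$ is a unit that is positive on real points. Subdivide so that $g$ satisfies (5), for a small constant $\theta$ depending on $d$.

Let $g_i$ be the integral of $g$ over its last $d-i$ variables in $[0,1]$. The Knothe–Rosenblatt map
$$\Psi_i(u)=\frac{\int_0^{u_i}g_i(u_1,\dots,u_{i-1},t)\,dt}{\int_0^1g_i(u_1,\dots,u_{i-1},t)\,dt}$$
is a bijection of $(0,1)^d$ that sends $g\lambda/\int g\,d\lambda$ to $\lambda$. By (5), it is holomorphic and within $O(\theta)$ of the identity on $\mathbb D_2$. Cauchy's estimates give $D\Psi=I+O(\theta)$ on $\overline{\mathbb D}_{7/4}$.

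For small $\theta$, the contraction $u\mapsto v+u-\Psi(u)$ defines a holomorphic inverse for $v\in\mathbb D_{3/2}$. This inverse is real on real points and has derivative $I+O(\theta)$. Thus $T_\#(g\lambda)$ is a positive multiple of $(T\circ\Psi^{-1})_\#\lambda$. A subdivision of order $4$ turns $T\circ\Psi^{-1}$ into charts. $\square$

### B.2 Generating mixtures with one layer

The first step is to switch a polynomial on across a hyperplane.

**Lemma B.4.** *Let $n\ge2$ be an integer and $|t|\le n$. Let $P$ have degree at most $n$ and coefficients bounded by $e^n$. A scalar network of width $n^{O(1)}$ approximates $\mathbf 1\{z_1>t\}P(z)$ within $e^{-n}$ in $C^1$ on the set*
$$\{z\in[-n,n]^d:|z_1-t|\ge e^{-n}\}.$$

*Proof.* Choose an even $k\in\{n,n+1\}$. The derivative $\psi=\sigma^{(k)}$ is odd. For an affine function $\ell$ and real $\alpha,\beta$,
$$\ell(z)^k\psi(\alpha z_1+\beta)=\partial_\epsilon^k\,\sigma(\alpha z_1+\beta+\epsilon\ell(z))\big|_{\epsilon=0}.$$
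Finite differences express this as a $C^1$ limit, on compact sets, of networks of width $k+1$. The powers $\ell^k$ span the polynomials of degree at most $k$. Hence $P(z)\psi(\alpha z_1+\beta)$ is such a limit with width $(k+1)\binom{k+d}{d}$. Taking $\alpha=0$ and $\psi(\beta)\ne0$ covers $P$ itself. It remains to approximate the sign function by dilates of $\psi$.

Differentiate $\sigma'(x)=\int_0^\infty\xi\cos(\xi x)/\sinh(\pi\xi)\,d\xi$ and use the sine integral. This gives
$$\gamma:=\int_0^\infty\frac{\psi(x)}x\,dx=\pm\frac\pi2\int_0^\infty\frac{\xi^k}{\sinh(\pi\xi)}\,d\xi.$$
The interchange is justified because partial sine integrals are uniformly bounded. Restricting to $1\le\xi\le2$ shows that $|\gamma|\ge c$.

The sector $|\arg u|\le\pi/4$ stays at distance more than $2$ from the poles of $\sigma$. Cauchy's estimates give $|\sigma^{(j)}(u)|\le Cj!e^{-|u|/2}$ there for $j\ge1$. Since $\psi(0)=0$, the function $F(y)=\psi(e^y)$ satisfies
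$$|F(y)|+|F'(y)|\le Be^{-|\operatorname{Re}y|}\quad(|\operatorname{Im}y|\le\pi/4),\qquad B=C(k+1)!.$$
Shifting contours bounds the Fourier transforms of $F$ and $F'$ by $2Be^{-\pi|\xi|/4}$. For $0<h\le1$, Poisson summation and truncation now give
$$h\sum_{|j|\le h^{-2}}F(y+jh)=\gamma+O(Be^{n-1/h})\quad\text{in }C^1([-n,n]).$$
Consequently $\gamma^{-1}h\sum_{|j|\le h^{-2}}\psi(e^{jh}x)$ approximates $\operatorname{sgn}x$ within $O(Be^{2n-1/h})$ in $C^1$ on $e^{-n}\le|x|\le e^n$.

Put $x=z_1-t$ and use $\mathbf 1\{x>0\}=(1+\operatorname{sgn}x)/2$. Since $\|P\|_{C^1([-n,n]^d)}\le\exp(n^{O(1)})$, it suffices to take $1/h=n^{O(1)}$. $\square$

Let $\Phi$ be the cdf of $Z_1$. Its inverse is applied entrywise to vectors.

**Lemma B.5.** *Let $0=a_0<\dots<a_N=1$ with $a_i-a_{i-1}\ge e^{-L}$, and put*
$$\Theta_i(v)=\Phi^{-1}\big(a_{i-1}+(a_i-a_{i-1})v_1,\ v_2,\dots,v_d\big).$$
*Let $L_i\ge L$. Suppose the $\mathbb C^d$-valued map $F_i$ is holomorphic, real on real points, and bounded by $e^{L_i}$ on the complex $1/L_i$-neighborhood of $[0,1]^d$. Then some Sylvester NCoV $f$ of width $\sum_iL_i^{O(1)}$ satisfies*
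$$\|f\circ\Theta_i-F_i\|_{C^1([e^{-L},1-e^{-L}]^d)}\le e^{-L}\qquad(1\le i\le N).$$

*Proof.* The boxes $B_i=\Theta_i([e^{-L},1-e^{-L}]^d)$ lie in $[-R,R]^d$, where $1\le R=O(\sqrt L)$. Their sides, and the gaps between them in the first coordinate, are at least $e^{-2L}$. Also $\|D\Theta_i\|\le e^{O(L)}$ on the inner cube.

We claim that $F_i\circ\Theta_i^{-1}$ extends holomorphically, with the same bound, when each side $I$ of $B_i$ is enlarged to its complex $L_i^{-C}|I|$-neighborhood. For the uniform source this is clear, because $\Theta_i$ is affine.

For the Gaussian source, $|\Phi'(z)|\asymp\Phi'(x)$ whenever $x\in I$ and $|z-x|\le1/R$. It follows that $|\Phi(I)|\ge c\Phi'(x)|I|/R^2$, and hence
$$|\Phi(z)-\Phi(x)|\le CR^2|\Phi(I)|\,|z-x|/|I|.$$
For the first side, $|\Phi(I)|\le a_i-a_{i-1}$. For the others, $|\Phi(I)|\le1$. This proves the claim.

By Bernstein's estimate, the tensor Chebyshev coefficients of $F_i\circ\Theta_i^{-1}-\mathrm{id}$ on $B_i$ are at most $e^{O(L_i)}(1+L_i^{-C})^{-|k|}$ at multi-index $k$. Truncation gives a polynomial map $P_i$ with $C^1(B_i)$ error $e^{-C'L}$, for any fixed $C'$. Its degree is $L_i^{O(1)}$, and its coefficients in $z$ are at most $\exp(L_i^{O(1)})$.

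Place $t_i^-$ and $t_i^+$ at distance $e^{-2L}/2$ to the left and right of the first side of $B_i$. Apply Lemma B.4, with $n=L_i^{O(1)}$, to each entry and term of
$$\sum_i\big(\mathbf 1\{z_1>t_i^-\}-\mathbf 1\{z_1>t_i^+\}\big)P_i(z).$$
There are $O(e^L)$ terms. Thus, for large $C'$ and $n$, the identity plus the resulting network has the required accuracy. $\square$

The next lemma turns $C^1$ accuracy into total variation accuracy.

**Lemma B.6.** *Let $T$ be $C^2$ and injective on $(0,1)^d$, with $\|D^2T\|,\|(DT)^{-1}\|\le\Gamma$ for some $\Gamma\ge1$. Let $0<\delta<1/4$. If a measurable map $g$ is within $c\delta\Gamma^{-3}$ of $T$ in $C^1([\delta,1-\delta]^d)$, where $c=c(d)$ is small, then*
$$\mathrm{TV}(g_\#\lambda,T_\#\lambda)\le(4d+1)\delta.$$

*Proof.* Put $\eta=c\delta\Gamma^{-3}$ and $U=[2\delta,1-2\delta]^d$. For $u\in U$, consider
$$v\mapsto v-DT(u)^{-1}(g(v)-T(u))$$
on the ball of radius $2\Gamma\eta<\delta$ about $u$. It moves the center by at most $\Gamma\eta$. Its derivative has norm at most $3\Gamma^3\eta=3c\delta\le1/2$. It therefore has a fixed point $v$, at which
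$$g(v)=T(u),\qquad0<|\det Dg(v)|\le(1+\delta)|\det DT(u)|.$$
By the area formula, $g_\#\lambda\ge(1+\delta)^{-1}T_\#(\lambda|_U)$. The right side is also dominated by $T_\#\lambda$, and its mass is at least $1-(4d+1)\delta$. $\square$

A *$(K,\ell)$-pattern* is a measure
$$\frac wK\sum_{k=1}^K\mathrm{Unif}\big(y_k+[0,\ell]^d\big),\qquad w>0,\quad y_k\in[0,1]^d.$$
The points $y_k$ may repeat, and the mass $w$ is part of the pattern. The next lemma shows that each additional translate of a pattern costs only two neurons.

**Lemma B.7.** *Let $\Lambda\ge2$, $K\ge5$, $0<\ell\le1$, and $K,N_1,N_2,1/\ell\le e^\Lambda$. Consider a probability measure*
$$\nu=\sum_{i=1}^{N_1}w_i(T_i)_\#\lambda+\sum_{j=1}^{N_2}\rho_j(\cdot-x_j),$$
*where $w_i\ge0$, the $T_i$ are $\Lambda$-charts, $x_j\in[0,1]^d$, and the $\rho_j$ are $(K,\ell)$-patterns. Suppose at most $N_0$ of the patterns are distinct, and let $\kappa$ be the mass of the second sum. Then some Sylvester NCoV $f$ of width at most*
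$$2N_2+N_1\Lambda^{O(1)}+N_0(K\Lambda)^{O(1)}$$
*satisfies $\mathrm{TV}(\mu_f,\nu)\le C(e^{-\Lambda}+\kappa/K)$.*

*Proof.* Form one group for each chart, and one for all translates of each distinct pattern. Delete groups of mass below $e^{-2\Lambda}$ and renormalize. This costs $O(e^{-\Lambda})$ and at most doubles $\kappa$. Apply Lemma B.5 with $L=C\Lambda$ for a large $C$, giving each group an interval whose length is its mass. The maps $F_i$ are chosen as follows.

For a chart, take $F_i=T_i$ and $L_i=L$. By Cauchy's estimates, Lemma B.6 applies with $\Gamma=e^{O(\Lambda)}$ and $\delta=e^{-\Lambda}$. The conditional law on this slab has error $O(e^{-\Lambda})$.

For a pattern with corners $y_k$ and translations $x_1,\dots,x_n$, put $L_i=3K^2L$ and $y'_k=y_k-\ell(k-1)\mathbf e_2$. Take
$$F_i(v)=\ell(nv_1,Kv_2,v_3,\dots,v_d)+y'_1+\sum_{k=1}^{K-1}(y'_{k+1}-y'_k)\,\sigma\big(L_i(v_2-k/K)\big).$$
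This meets the hypotheses of Lemma B.5, since $|\sigma|\le1$ on $|\operatorname{Im}z|\le1$.

Split the cube of $v$ into $nK$ equal boxes, with local coordinates $u$ given by
$$v=\Big(\frac{j-1+u_1}{n},\frac{k-1+u_2}{K},u_3,\dots,u_d\Big).$$
For $u\in[1/K,1-1/K]^d$, the point $v$ lies in $[e^{-L},1-e^{-L}]^d$, and $v_2$ is at least $K^{-2}$ from every transition point. There $f\circ\Theta_i$, as a function of $u$, is within $O(e^{-L})$ in $C^1$ of
$$\ell(j-1)\mathbf e_1+y_k+\ell u.$$

Now add to $f$ the constant $x_j-\ell(j-1)\mathbf e_1$ on the range of $z_1$ belonging to index $j$. Two sufficiently steep neurons do this with arbitrarily small $C^1$ error on all inner boxes of all groups. The map on box $(j,k)$ is then within $O(e^{-L})$ of $x_j+y_k+\ell u$. Lemma B.6, with $\Gamma=1/\ell$ and $\delta=1/K$, bounds the conditional error by $O(1/K)$.

Each box has exactly the probability of its component in $\nu$. Averaging the conditional errors proves the lemma. $\square$

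### B.3 Decomposing the target

We now write the target as a mixture of relatively few charts and $O(m)$ translates of at most $\sqrt m$ patterns.

**Theorem B.8** (Theorem 3.4, restated). *For the logistic activation and a standard Gaussian or uniform source, relation (3) holds for all $s,M>0$.*

*Proof.* Lemma A.2 gives the lower bound. For the upper bound it suffices to use width $O(m)$ for large $m$. Put $L=\log m$. Choose an integer $b$ with $2^{bd}\asymp mL$, and let $\epsilon=2^{-bs}$. All polynomials below have degree at most $\lfloor s\rfloor$. Their coefficients on a dyadic cube refer to coordinates rescaled to $[0,1]^d$.

*Step 1: choice of scales.* A *patch* is a function $P_+\mathbf 1_Q$, where $Q$ is a dyadic cube of level at most $b$ and $P$ has coefficients bounded by $m^2$. By Lemma B.3 and rescaling, a patch is within $\epsilon|Q|$ in $L^1$ of a nonnegative combination of $L^{O(1)}$ images of $\lambda$ under $\Lambda$-charts. Here we may take $L^2\le\Lambda=L^{O(1)}$.

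Each patch therefore contributes at most $L^{C_0}$ to the width in Lemma B.7. The constant $C_0\ge1$ does not depend on the later choices of $K$ and $\ell$. Choose an integer $a$ with $2^{ad}\asymp mL^{-C_0}$. Call cubes of level $a$ *coarse* and cubes of level $b$ *fine*. Each coarse cube contains $H=2^{(b-a)d}=L^{O(1)}$ fine cubes.

*Step 2: quantization.* Take $q_l$ from Definition 3.3 and set $g_a=q_a$. For $a<l\le b$, define
$$g_l=g_{l-1}+2^{-ls}\sum_{Q\in\mathcal D_l}\pi_Q\mathbf 1_Q,$$
where $\pi_Q$ is obtained by rounding the coefficients of $2^{ls}(q_l-g_{l-1})|_Q$ to integers. Then $\|g_l-q\|_1\le C2^{-ls}$. In particular, $\|(g_b)_+-q\|_1\le C\epsilon$.

Let $|\pi_Q|$ be the sum of the absolute values of the coefficients. Since $\|g_l-g_{l-1}\|_1\le C2^{-ls}$, equivalence of norms on polynomials gives
$$\sum_{a<l\le b}\ \sum_{Q\in\mathcal D_l}(1+|\pi_Q|)\le C2^{bd}.\tag{8}$$

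Call a coarse cube $Q_0$ *heavy* if $\sum_{Q\subsetneq Q_0}|\pi_Q|>H^2$, and *light* otherwise. By (8), the heavy cubes contain at most $C2^{bd}/H=C2^{ad}$ fine cubes. On each of these, use $(g_b)_+$ as a patch.

*Step 3: a small nonnegative remainder.* On a light cube $Q_0$,
$$|g_b-g_a|\le\tau:=2^{-as}H^2,\qquad1\le\tau/\epsilon=L^{O(1)}.$$
Put $P=g_a-\tau$, $r=g_b-P$ and $\chi=\max(-2\tau,\min(P,0))$. Then $0\le r\le2\tau$. Checking the cases $P\ge0$, $-2\tau\le P<0$ and $P<-2\tau$ gives
$$(g_b)_+=P_++(r+\chi)_+.\tag{9}$$
Use $P_+\mathbf 1_{Q_0}$ as a patch. There are now $O(2^{ad})$ patches on disjoint cubes. Their total cost is $O(m)$ and their total error is at most $\epsilon$.

A class of $[0,1]$-valued functions of pseudo-dimension $k$ has at most $e(k+1)(2e/\eta)^k$ members that are $\eta$-separated in $L^1(\lambda)$ [11]. The rescaled functions $\chi/\tau$ are clipped polynomials, whose pseudo-dimension is bounded by the dimension of the polynomial space. We can therefore replace $\chi$ by a clipped polynomial $\chi'$ from one fixed list of size $L^{O(1)}$, with error at most $\epsilon|Q_0|$. Write $\rho=(r+\chi')_+$, so that $0\le\rho\le2\tau$.

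*Step 4: few distinct pieces.* Encode each integer polynomial $\pi$ by a prefix-free binary word of length at most $C\log(2+|\pi|)$. List the fine cubes of each light cube in a fixed depth-first order, so that every dyadic subcube occupies consecutive positions. Charge the word for $\pi_Q$ to the first fine cube in $Q$.

There are $O(\log L)$ levels, and $|\pi_Q|\le H^2$. Each fine cube is therefore charged $O(\log^2L)$ bits. Cut each list greedily into *runs* of charge at most $L/2$. For large $m$, every run except the last in its list has charge at least $L/4$. By (8), the number of runs is
$$N_2\le2^{ad}+C2^{bd}/L=O(m).$$

Let $E$ be the union of the cubes in a run. A dyadic cube of level in $(a,b]$ that meets $E$ either contains the first cube of the run or is charged to the run. Moreover, $r=\tau+g_b-g_a$ depends only on the polynomials $\pi_Q$. After translating the corner of $Q_0$ to the origin, $\rho\mathbf 1_E$ is thus determined by:

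- the two ends of the run, with at most $H^2$ choices;
- the function $\chi'$, with $L^{O(1)}$ choices;
- a binary string of length at most $L/2+O(\log^2L)$.

The number of distinct translated pieces is at most $2^{L/2}e^{O(\log^2L)}\le\sqrt m$ for large $m$.

*Step 5: conversion to patterns.* Let $n$ be the least power of $2$ with $n\ge H\tau/\epsilon$. Put $\ell=2^{-a}/n$ and $K=n^{d+1}=L^{O(1)}$. The grid of side $\ell$ refines the fine cubes.

On an axis-parallel line in $Q_0$, the function $\rho$ has $O(H)$ polynomial pieces of bounded degree, and hence variation $O(\tau H)$. Averaging it over the grid, one coordinate at a time, changes it in $L^1$ by $O(\tau H/n)|Q_0|=O(\epsilon)|Q_0|$.

In each run of positive mass, round the relative masses of the grid cubes to multiples of $1/K$, keeping their sum equal to $1$. The relative error is at most $n^d/K=1/n$, so the total error is $O(\epsilon)$. Use the same rounding for identical translated pieces. Each run becomes a translate of a $(K,\ell)$-pattern. There are $N_0\le\sqrt m$ distinct patterns, and the runs have total mass at most $2\tau$.

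*Step 6: assembly.* The charts and patterns form a measure within $O(\epsilon)$ of $q$ in $L^1$. Normalizing it changes it by $O(\epsilon)$ and keeps identical patterns identical. For large $m$, the size conditions of Lemma B.7 hold. That lemma gives width
$$O(m)+O(2^{ad}L^{C_0})+\sqrt m\,L^{O(1)}=O(m)$$
and additional error $O(e^{-\Lambda}+\tau/K)=O(\epsilon)$. Since $\epsilon\asymp(m\log m)^{-s/d}$, the proof is complete. $\square$

## C Proof of Proposition 3.7

By [7, Theorem 1], for every probability measure on $[0,1]^d$ and every $N\ge2$, some uniform measure on $N$ points agrees with it on all boxes anchored at the origin up to $C_d(\log N)^{d-1/2}/N$.

Apply this after mapping each coordinate increasingly onto $(0,1)$. A continuous cdf has atomless marginals, so both the original and the transformed cdf are uniformly continuous. Boundary points can therefore be moved inside the cube at arbitrarily small cost. We obtain a uniform measure $\nu_N$ on $N$ points of $\mathbb R^d$ with the same order of cdf error.

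For large $m$, take $N=m-d$. A step function $X$ with $N$ pieces satisfies $X(Z_1)\sim\nu_N$. It is an almost sure limit of networks with one constant neuron and $N-1$ steep neurons. The remaining $d$ neurons cancel the identity, because
$$4\big(\sigma(\eta z_i)-\tfrac12\big)/\eta\to z_i\qquad(\eta\to0),$$
and the constant neuron absorbs the constant terms. Hence $f(Z)\to X(Z_1)$ almost surely along a sequence in $\mathcal S_m$. Uniform continuity of $F_\nu$ gives
$$\limsup\|F_{\mu_f}-F_\nu\|_\infty\le\|F_{\nu_N}-F_\nu\|_\infty,$$
which proves the upper bound.

For the lower bound, let $\varphi=\frac12(\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)})$. Consider the $2^N$ pdfs
$$1+\sum_{j=0}^{N-1}\omega_j\varphi(Nx_1-j),\qquad\omega\in\{-1,1\}^N,$$
on the cube. Their cdfs are Lipschitz. Any two differ by $1/(2N)$ at one of the $N$ points $((j+\frac12)/N,1,\dots,1)$. If all could be approximated within $1/(8N)$, Lemma A.1 would give $N\log2\le Cm\log(mN)$. This fails for $N=\lceil\kappa m\log m\rceil$ with $\kappa$ large. $\square$

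## D Additional related works and comparisons

**Deep generators.** Selecting mixture components by intervals of one source coordinate is standard [4, 6, 24]. Huang et al. [12] obtain the exact Wasserstein order $T^{-1/d}$ for $T$ iterations of a fixed ReLU layer. Their resource is depth, and our lower bounds make no claim about deep models.

**Logarithmic gains.** Sharing a table of local patterns goes back to Lupanov's circuit synthesis [16]. Similar logarithmic gains occur in function approximation by multilayer ReLU networks [17, 18]. Here one layer suffices because only the output law is prescribed, so the cells can be reordered. The multiscale quantization in Appendix B.3 follows the classical entropy method of Birman and Solomyak [19].

**Lower bounds.** Logistic networks become rational functions of exponentiated weights on integer inputs [14]. Maiorov and Meir [13] used this device for lower bounds in function approximation. Testing a packing of laws on a common random sample and counting signs appears in [12] for ReLU recurrences. Lemma A.1 combines these ideas through pairwise independent sampling [15].

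**Analytic approximation.** Lemma B.2 is an elementary variant of Yomdin's analytic parametrizations; see [20, 21] for general results. We proved it directly because we need disjoint images and two-sided Jacobian bounds. Producing polynomials by differentiating with respect to the weights follows Mhaskar [22]. The quadrature in Lemma B.4 is a standard sinc method [23].
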